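# The Optimality Gap of Tuned $n$-fold Integer Programming for Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmentation algorithm for $n$-fold integer programming is exact if it looks for improving steps in an $\ell_1$-ball containing the Graver basis. Altmanová, Knop, and Koutecký turned the radius of this ball into a tuning parameter $g$. In their scheduling experiments, radii far below the theoretical bound already gave good solutions, but no guarantee is known for such radii.

We determine the worst-case optimality gap of their scheduling model as a function of $g$, up to logarithmic factors. The model maximizes the number of jobs that meet a deadline on uniformly related machines. Every solution that is locally optimal for radius $g$ is within a factor $1-O(\log^5 g/g)$ of the optimum. The bound does not depend on the number of machines, the number of job types, or the processing times.

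We also construct local optima with relative gap $\Omega(\log g/g)$. Hence the radius needed for a $(1-\varepsilon)$-approximation is $\varepsilon^{-1}\log^{\Theta(1)}\varepsilon^{-1}$, and radius $O(1/\varepsilon)$ does not suffice.

## 1 Introduction

An $N$-fold integer program has its variables split into $N$ *bricks*. Each brick has $s$ constraints of its own, and $r$ further constraints link the bricks. Hemmecke, Onn, and Romanchuk [10] solve such programs by repeatedly adding an improving step to a feasible solution. Call a feasible solution a *$g$-local optimum* if it has no feasible improving step of $\ell_1$-norm at most $g$. Let $\Delta$ be one plus the largest absolute value of a coefficient. Bounds on the Graver basis give the following.

**Proposition 1** ([7]). *For some $g=(rs\Delta)^{O(rs)}$, every $g$-local optimum of an $N$-fold integer program is optimal.*

Altmanová, Knop, and Koutecký [1] run the algorithm with a much smaller $g$, chosen by the user. If its subproblems are solved exactly, their heuristic stops at a $g$-local optimum, whichever of their step-length strategies is used.

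One of their two benchmarks is $Q||C_{\max}$ with a fixed deadline. There are $n_j$ jobs of size $p_j$ for each type $j\in[k]$. Machine $i\in[m]$ has capacity $B_i$, its speed times the deadline. A *penalty machine* $0$ holds the unscheduled jobs. The model is

$$
\min\ \mathbf{w}\mathbf{x}=\sum_{j=1}^k w_jx^0_j\quad\text{s.t.}\quad \sum_{i=0}^m x^i_j=n_j\ \ (j\in[k]),\quad \sum_{j=1}^k p_jx^i_j\le B_i\ \ (i\in[m]),\quad x^i_j\in\mathbb{Z}_{\ge0}. \tag{S}
$$

All weights are $1$ in [1], and we allow $w_j\in[0,1]$. With unit weights, let $\mathrm{OPT}$ be the largest number of jobs that can be scheduled.

For (S), the radius in Proposition 1 is $(k\Delta)^{O(k)}$. On the representative instance of [1] the theoretical bound exceeds $10^{11}$, yet radii above $150$ reached the optimum. The same article plots the optimality gap against $g$ for random instances. We ask what this curve looks like in the worst case, and whether any fixed radius gives a guarantee on all instances.

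### 1.1 Our Contributions

We show that the gap decays almost linearly in $g$, uniformly over all instances. Constants hidden in our $O$- and $\Omega$-notation are absolute.

**Theorem 2.** *Let $g\ge2$, let $\mathbf{x}$ be a $g$-local optimum of* (S), *and let $\mathbf{x}^*$ be any feasible solution. Then*

$$\mathbf{w}\mathbf{x}-\mathbf{w}\mathbf{x}^*\le O\!\left(\frac{\log^5 g}{g}\right)\|\mathbf{x}-\mathbf{x}^*\|_1 .$$

*With unit weights, $\mathbf{x}$ schedules at least $(1-O(\log^5 g/g))\,\mathrm{OPT}$ jobs. If instead $\mathbf{x}$ has no improving step with at most $g$ nonzero bricks, both bounds hold with $\log^4 g$ in place of $\log^5 g$.*

The last statement concerns the other natural way to tune the algorithm, which limits the number of bricks in a step (compare [10, Section 7]).

An augmenting path through $g$ machines shows that the relative gap can be of order $1/g$. The true gap is larger.

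**Theorem 3.** *For every $g\ge2$ there is an instance of* (S) *with unit weights and a feasible solution $\mathbf{x}$ that schedules at most $(1-\Omega(\log g/g))\,\mathrm{OPT}$ jobs, such that every improving step for $\mathbf{x}$ has more than $g$ nonzero bricks. In particular, $\mathbf{x}$ is a $g$-local optimum.*

So the least radius that guarantees a $(1-\varepsilon)$-approximation lies between $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log^5\varepsilon^{-1})$. We do not determine the exact power of the logarithm.

To prove Theorem 2, we scale $\mathbf{x}^*-\mathbf{x}$ down to a short fractional step and round it. The rounding must lose only polylogarithmically many jobs. It must also leave almost all jobs where they are, although the machines involved may hold far more than $g$ jobs. Section 3 gives such a rounding, and Section 4 applies it. Section 5 proves Theorem 3.

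### 1.2 Related Work

Model (S) is the multiple knapsack problem. It has a PTAS [5] and an EPTAS [12], and it can be solved exactly in time $\Delta^{O(k)}$ times a polynomial [13]. Approximation algorithms for $N$-fold programs that allow constraint violations appear in [2]. None of these results concerns local optima. Grüttemeier, Morawietz, and Sommer [8] study the time needed to search our neighborhood. To our knowledge, it was not known that its local optima approach the optimum at a rate depending on $g$ alone.

The closest results in spirit are geometric. Local search of radius $O(\varepsilon^{-2})$ is an approximation scheme for several planar packing and covering problems [4, 16], and this radius is necessary [14]. Those proofs use separators, whereas any two machines of (S) can exchange jobs.

Our rounding borrows repeated passage to basic solutions, and geometric grouping, from Karmarkar and Karp [15]. Their bin packing algorithm and that of Hoberg and Rothvoss [11] measure the loss in bins and do not control the distance to a given packing. Slots that accept any job from a narrow size class, with errors cancelling within a machine, come from Buchem et al. [3]. Choosing between the nearest free point on either side is familiar from online matching on the line [9].

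The additive gap of the bin packing configuration LP was recently shown to be unbounded [17, 6]. Theorem 3 is proved directly and does not use these constructions.

## 2 Preliminaries

We write $[a,b]=\{a,\dots,b\}$ and $[b]=[1,b]$. Logarithms are binary.

**Schedules.** From now on, jobs are individuals with sizes $p_j>0$ and weights $w_j$. We fix a linear order of the jobs in which sizes are nondecreasing. A *schedule* is a partition $X_0,\dots,X_m$ of the jobs with $p(X_i)\le B_i$ for $i\in[m]$.

Moving $D$ jobs changes the vector $\mathbf{x}$ by at most $2D$ in $\ell_1$-norm. Conversely, any two feasible vectors $\mathbf{x},\mathbf{x}^*$ are represented by schedules that differ in exactly $\|\mathbf{x}-\mathbf{x}^*\|_1/2$ jobs.

**Patterns.** We identify sets and multisets of jobs with their multiplicity vectors. For a vector $\mathbf{v}$ indexed by jobs and $t>0$, let $\#_t(\mathbf{v})=\sum_{j:\,p_j\ge t}v_j$.

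A *pattern* for machine $i$ is a multiset $C$ of jobs with $p(C)\le B_i$. Its elements, counted with multiplicity, are its *slots*. We write $C(Q)$ for the number of slots that belong to a set $Q$ of jobs.

We shall give each machine a finitely supported probability distribution, for example on patterns. A machine is *undecided* if its support has more than one element. The next two facts are standard.

**Lemma 4 (Basic solutions).** *Fix $e$ linear functions of the probabilities. Without changing their values or enlarging any support, the distributions can be changed so that at most $e$ machines are undecided and their supports have total size at most $2e$.*

*Proof.* With $m$ machines there are $m+e$ equations, so a basic feasible solution has at most $m+e$ positive variables. Every machine has at least one of them. ∎

**Lemma 5 (Relabeling).** *Let $C_i$ be random patterns and let $\mathbf{d}\ge\mathbf{0}$ satisfy $\#_t(\sum_i\mathbb{E}C_i)\ge\#_t(\mathbf{d})$ for all $t>0$. By randomly deleting slots or replacing them with jobs of no larger size, we can achieve $\sum_i\mathbb{E}C_i=\mathbf{d}$.*

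*Proof.* Give each slot a supply equal to the probability of its pattern. Serve the demands $d_j$ in order of decreasing size, always from the largest slots with supply left. By the hypothesis, job $j$ is served only by slots of size at least $p_j$. Relabel each slot at random in the proportions in which its supply was used, and delete it with the remaining probability. ∎

## 3 Rounding with Few Moves

In this section we round random patterns to a schedule that stays close to a given partial assignment (Lemma 6). We define admissible choices of patterns (Definition 7), show that one exists (Lemma 8), and then fill its slots with jobs.

**Lemma 6 (Rounding).** *Let $H\ge1$ be an integer, $L=H+1$, and $W=48L^4$. Consider at most $2^H$ machines, a set $J$ of at most $2^H$ jobs, and disjoint sets $Y_i\subseteq J$, one per machine. Let $C_i$ be random patterns with $\sum_i\mathbb{E}C_i=J$, and put $\Phi=\sum_i\mathbb{E}\|C_i-Y_i\|_1$.*

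*Then there is a schedule of $J$ with at most $3W$ unscheduled jobs in which at most $2L\Phi+W$ jobs of $\bigcup_iY_i$ are not on the machine $i$ whose set $Y_i$ contains them.*

If $|J|\le W$, the empty schedule works. Otherwise, call the last $W$ jobs *large*. Reduce their sizes to that of the smallest large job, and rescale sizes and capacities so that this size is $1$. Patterns remain patterns. The large jobs will end up unscheduled, so the change is harmless.

### 3.1 Levels

For $h\in[0,H]$, a *class of depth $h$* is a nonempty set of the form $\{j\in J: (a-1)2^{-h}<p_j\le a2^{-h}\}$ with $a\in[2^h]$. An *end segment of depth $h$* is a prefix or a suffix of such a class in the job order.

Besides a pattern, each machine will get a *level* $h_i\in[-1,H]$. A machine of level $h\ge0$ may fill each slot with any job from the slot's class of depth $h$. A machine of level $-1$ will take leftover jobs.

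**Definition 7.** A choice of a pattern $C_i$ and a level $h_i$ for every machine is *admissible* if

- (A1) $\sum_{i:\,h_i\ge h}C_i(Q)\le|Q|$ for every $h\in[0,H]$ and every end segment $Q$ of depth $h$;
- (A2) $\sum_{i:\,h_i\ge0}p(C_i)+\sum_{i:\,h_i=-1}B_i\ge p(J)$;
- (A3) $\sum_i2^{-h_i}\le W$;
- (A4) $\sum_i\|C_i-Y_i\|_1\le\Phi$.

**Lemma 8.** *An admissible choice exists.*

*Proof.* Let $\ell=24L^2$. We maintain for each machine a distribution on pairs (pattern, level), starting with the given patterns at level $H$. After $\tau$ rounds, the following will hold in expectation:

- (A1) with right-hand side $|Q|+\tau/L$;
- (A3) with right-hand side $1+2\ell L\tau$;
- (A2) and (A4) as stated.

This is true for $\tau=0$. We perform a round whenever the number $F$ of undecided machines exceeds $\ell$. A round changes only these $F$ machines and at least halves $F$, so $\tau\le H$ throughout.

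For an end segment $Q$ of depth $h$, let $\rho_h(Q)$ be the expected contribution of the $F$ machines to (A1) at the start of the round. Then $\rho_h(Q)\le|J|+1\le2^L$.

*Lowering the levels.* Put $\theta_h=\min\{1,\ell2^h/F\}$. Each of the $F$ machines independently draws $\eta\in[-1,H]$ with $\Pr[\eta<h]=\theta_h$ for all $h\in[0,H]$, and replaces its level $h_i$ by $\min\{h_i,\eta\}$.

This turns $\rho_h(Q)$ into $(1-\theta_h)\rho_h(Q)$, and it preserves (A2) and (A4). The expected left-hand side of (A3) grows by at most

$$F\sum_{h=0}^H\theta_h2^{1-h}\le2\ell L .$$

*Choosing checkpoints.* Fix a depth $h$ with $\theta_h<1$ and a class of that depth. Sort the prefixes $Q$ of the class into buckets. Bucket $0$ contains those with $L\rho_h(Q)\le1$. Bucket $b\ge1$ contains those with

$$(1+\theta_h)^{b-1}<L\rho_h(Q)\le(1+\theta_h)^b .$$

Since $L\rho_h(Q)\le4^L$ and $(1+\theta_h)^{1/\theta_h}\ge2$, at most $2+2L/\theta_h\le3L/\theta_h$ buckets are nonempty. The longest prefix in each is a *checkpoint*. Do the same for suffixes. Over all depths and classes, the number of checkpoints is at most

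$$\sum_{h:\,\theta_h<1}2\cdot2^h\cdot\frac{3L}{\theta_h}\le\frac{6L^2F}{\ell}=\frac F4 .$$

*Passing to a basic solution.* Apply Lemma 4 to the $F$ machines, after their levels have been lowered. Preserve their contributions to (A1) at every checkpoint, and to (A2), (A3), and (A4). At most $F/4+3\le F/2$ machines remain undecided.

It remains to check (A1) for an arbitrary end segment $Q$ of depth $h$. If $\theta_h=1$, the new contribution is zero, because supports do not grow. Otherwise, let $Q^+\supseteq Q$ be the checkpoint of its bucket. The new contribution to $Q$ is at most the new contribution to $Q^+$, which is

$$(1-\theta_h)\rho_h(Q^+)\le\max\{1/L,\ (1-\theta_h^2)\rho_h(Q)\}\le\rho_h(Q)+1/L .$$

This completes the round.

Once $F\le\ell$, give each undecided machine level $-1$ and the pattern in its support that is closest to $Y_i$. This does not harm (A1), (A2), or (A4). Both sides of (A1) are now integers and the error is at most $H/L<1$, so (A1) holds exactly. The left-hand side of (A3) is at most $1+2\ell LH+2\ell\le2\ell L^2=W$. ∎

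### 3.2 Filling the Slots

*Proof of Lemma 6.* Take an admissible choice. The level of a slot is the level of its machine. A slot is *open* until it is filled, and a job is *free* until it is placed. In the first two steps we maintain the following invariant.

> $(*)$ Every end segment of depth $h$ contains at least as many free jobs as open slots of level at least $h$.

Initially this is (A1).

*Step 1: pinning.* If $j\in Y_i$ occurs in $C_i$, call one such occurrence the *home slot* of $j$, and give $j$ the level $h_i$. All other slots are *foreign*. By (A4), the number of foreign slots plus the number of jobs of $\bigcup_iY_i$ without a home slot is at most $\Phi$.

For each depth $h$ and each class $I$ of depth $h$, let $f_I$ be the number of foreign slots in $I$. Among the jobs of $I$ that have a home slot and level below $h$, *release* the first $f_I$ and the last $f_I$, or all of them if there are fewer. Then *pin* every job that has a home slot and was never released, by placing it in that slot. The classes of each depth partition $J$, so at most $2L\Phi$ jobs of $\bigcup_iY_i$ are not pinned.

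To verify $(*)$, let $Q$ be an end segment of a class $I$ of depth $h$. If $Q$ contains no pinned job of level below $h$, then pinning reduced both counts equally.

Otherwise, $Q$ contains $f_I$ released jobs of level below $h$. These are free, and they account for all foreign slots in $Q$. Each open home slot in $Q$ of level at least $h$ is accounted for by its own job. That job is free and is not among the $f_I$ jobs just used. So $(*)$ holds.

*Step 2: the nearest free job.* Process the machines of nonnegative level in order of nonincreasing level, and fill their open slots one at a time.

Consider an open slot $s$ of level $h$, and let $I$ be its class of depth $h$. Apply $(*)$ to the prefix of $I$ ending at $s$ and to the suffix starting at $s$. This shows that $I$ contains a last free job $j^-$ at or before $s$, and a first free job $j^+$ at or after $s$.

We claim that either choice preserves $(*)$. By symmetry, consider $j^-$. There are no open slots of level above $h$, so only end segments $Q$ of depth $h'\le h$ matter. The slot $s$ is counted at these depths, so the only dangerous case is $j^-\in Q$ and $s\notin Q$.

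In that case $Q$ is a prefix of the class of depth $h'$ containing $I$, and it ends before $s$. Extending it to $s$ adds at least one open slot and no free job. Hence $(*)$ was strict for $Q$, and the claim follows.

Let $\delta$ be the total size of the slots filled so far on the current machine, minus the total size of the jobs in them. Initially $\delta=0$. We choose as follows.

- If $\delta+p_s-p_{j^+}\ge0$, take $j^+$. Then $\delta$ stays nonnegative and does not grow.
- Otherwise take $j^-$. The new value $\delta+p_s-p_{j^-}$ is nonnegative and less than $p_{j^+}-p_{j^-}\le2^{-h}$.

Thus every machine of nonnegative level ends with a load between $p(C_i)-2^{-h_i}$ and $p(C_i)\le B_i$.

*Step 3: the leftovers.* The machines of level $-1$ hold only pinned jobs. By (A3), there are at most $W/2$ of them. By (A2) and (A3), the total size of the free jobs exceeds the unused capacity of these machines by at most $W$.

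Discard the $W$ large jobs. Each of them either was free, which lowers the total size of the free jobs by $1$, or leaves a hole of size $1$. The holes and the unused capacities of the machines of level $-1$ form at most $3W/2$ containers. Their total capacity is at least the total size of the remaining free jobs.

Lay these jobs out along a line, cut the line according to the container capacities, and discard every job that is cut. The others fit in their containers. At most $3W$ jobs have been discarded in total, and the only pinned jobs among them are large. ∎

## 4 Short Improving Steps

In this section we show that any improvement can be scaled down at a polylogarithmic additive cost (Lemma 9), and deduce Theorem 2.

To *deal* a set $S$ of jobs into $u$ *hands* is to go through $S$ from the largest job to the smallest and distribute the jobs cyclically among $u$ sets. Each hand $S'$ satisfies

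$$|\#_t(S')-\#_t(S)/u|\le1\quad\text{for all } t>0 .$$

After removing its own largest job, a hand has $\#_t\le\#_t(S)/u$ for all $t$. After adding the largest job of $S$, if absent, it has $\#_t\ge\#_t(S)/u$ for all $t$. Integrating over $t$ shows that its total size is at most $p(S)/u$ in the first case and at least $p(S)/u$ in the second.

**Lemma 9 (Scaling down).** *Let $X$ and $X^*$ be schedules that differ in $D$ jobs, with $\Gamma=w(X_0)-w(X_0^*)\ge0$. For every integer $q\in[2,D]$ there is a schedule $X'$ that differs from $X$ in $O(q\log q)$ jobs and on $O(q)$ machines, and satisfies*

$$w(X_0)-w(X_0')\ge\frac{q\,\Gamma}{2D}-O(\log^4q).$$

*Proof.* Let $u=\lceil D/q\rceil$, so that $q/(2D)\le1/u\le q/D$. For $i\in[0,m]$, put $R_i=X_i\setminus X_i^*$ and $S_i=X_i^*\setminus X_i$. The sets $R_i$ partition the $D$ jobs that move, and so do the sets $S_i$.

*Step 1: a short fractional step.* An *exchange* $(R,S)$ on machine $i\ge1$ removes $R\subseteq R_i$ and inserts $S\subseteq S_i$. Let

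$$u_i=\max\{1,\lceil|R_i|/q\rceil,\lceil|S_i|/q\rceil\}\le u .$$

We define $u_i$ exchanges for machine $i$. If $u_i=1$, take $(R_i,S_i)$. Otherwise, deal both $R_i$ and $S_i$ into $u_i$ hands and pair the hands up. Add the largest job of $R_i$ to each hand of $R_i$, and remove the largest job from each hand of $S_i$, whenever these jobs exist.

Every exchange has $|R|\le q+1$. It is feasible, because

$$p(X_i)-p(R)+p(S)\le p(X_i)+\frac{p(X_i^*)-p(X_i)}{u_i}\le B_i .$$

Machine $i$ chooses each of its exchanges with probability $1/u$, and the empty exchange with the remaining probability. Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be the expected vectors of removed and of inserted jobs, summed over the machines. Their entries are at most $1$.

The exchanges that we modified have total probability

$$\frac1u\sum_{i:\,u_i\ge2}u_i\le\frac1u\sum_i\frac{2(|R_i|+|S_i|)}{q}\le4 .$$

Hence $\|\boldsymbol\alpha\|_1\le q+4$ and $\|\boldsymbol\beta\|_1\le q$. Since $\sum_{i\ge1}(S_i-R_i)=R_0-S_0$, we also have

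$$\#_t(\boldsymbol\beta-\boldsymbol\alpha)\ge\#_t(R_0-S_0)/u-8\quad\text{for all }t>0 .$$

Now deal $R_0$ and $S_0$ into $u$ hands each. Let $U$ be a hand of $R_0$ of largest weight, and $V$ a hand of $S_0$ of smallest weight. We intend to schedule $U$ and give up $V$. We have $|U|,|V|\le q$ and

$$w(U)-w(V)\ge\Gamma/u,\qquad\#_t(\boldsymbol\beta-\boldsymbol\alpha)\ge\#_t(U-V)-10 .$$

*Step 2: few machines.* Cut the job order into consecutive blocks, closing a block as soon as its $(\boldsymbol\alpha+\boldsymbol\beta)$-mass reaches $1$. There are at most $2q+5$ blocks, each of mass at most $3$.

Apply Lemma 4, preserving the $\boldsymbol\alpha$-mass and the $\boldsymbol\beta$-mass of every block. We keep the names $\boldsymbol\alpha,\boldsymbol\beta$ for the new vectors. Their norms are unchanged. The jobs of size at least $t$ consist of whole blocks and part of one more block, so

$$\#_t(\boldsymbol\beta-\boldsymbol\alpha)\ge\#_t(U-V)-13\quad\text{for all }t>0. \tag{1}$$

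The undecided machines have $O(q)$ exchanges in their supports. Every decided machine with a nonempty exchange contributes at least $1$ to $\|\boldsymbol\alpha+\boldsymbol\beta\|_1\le2q+4$. So only $O(q)$ nonempty exchanges remain.

Call a machine *involved* if it has one of these exchanges or holds a job of $V$. There are $O(q)$ involved machines. Let $Z$ be the union of $V$ and the removal sets of the remaining exchanges, so $|Z|=O(q^2)$.

We leave all jobs outside $Z\cup U$ in place and reduce the capacities accordingly. On an involved machine $i$, the random exchange $(R,S)$ then gives the random pattern $((Z\cap X_i)\setminus R)\cup S$. The expected sum of these patterns is $Z-\boldsymbol\alpha+\boldsymbol\beta$.

Let $J$ be $(Z\setminus V)\cup U$ without its $13$ largest jobs, or the empty set if it has fewer. By (1),

$$\#_t(Z-\boldsymbol\alpha+\boldsymbol\beta)\ge\#_t(J)\quad\text{for all }t>0. \tag{2}$$

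*Step 3: rounding.* Let $Y_i=J\cap X_i$ for each involved machine $i$. In its random pattern, keep the slots $Y_i\setminus R$ unchanged. These leave a residual demand $d_j=\alpha_j$ for $j\in\bigcup_iY_i$, and $d_j=1$ for $j\in J\cap U$.

Subtracting the kept slots from both sides of (2) shows that Lemma 5 applies to the other slots and the demand $\mathbf{d}$. We obtain random patterns $C_i$ with $\sum_i\mathbb{E}C_i=J$ and

$$\Phi=\sum_i\mathbb{E}\|C_i-Y_i\|_1\le\|\boldsymbol\alpha\|_1+\|\mathbf{d}\|_1\le2\|\boldsymbol\alpha\|_1+|U|\le3q+8 .$$

Apply Lemma 6 to the involved machines with $H=O(\log q)$, so that $W=O(\log^4q)$. Put every job of $Z\cup U$ that it does not schedule on the penalty machine, and call the result $X'$.

Only the involved machines and the penalty machine change. The number of jobs that move is at most

$$|U|+|V|+13+2L\Phi+W=O(q\log q).$$

Since weights are at most $1$, the objective improves by at least $w(U)-w(V)-13-3W\ge\Gamma/u-O(\log^4q)$. ∎

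*Proof of Theorem 2.* Let $D=\|\mathbf{x}-\mathbf{x}^*\|_1/2$ and $\Gamma=\mathbf{w}\mathbf{x}-\mathbf{w}\mathbf{x}^*$. We may assume $\Gamma>0$. Choose an absolute constant $c\ge2$ such that the step in Lemma 9 has norm at most $cq\log q$ and at most $cq$ nonzero bricks. Put $q=\lfloor g/(c\log g)\rfloor$.

If $q<2$, then $g$ is bounded by a constant and the claim follows from $\Gamma\le D$. Otherwise we have $D\ge q$, or else $\mathbf{x}^*-\mathbf{x}$ would be an improving step of norm at most $g$. Lemma 9 then gives a feasible step of norm at most $g$. This step is not improving, so

$$\Gamma\le\frac{2D}{q}\cdot O(\log^4q)=O\!\left(\frac{\log^5g}{g}\right)D .$$

For steps with at most $g$ nonzero bricks, use the same argument with $q=\lfloor g/c\rfloor$.

Finally, let the weights be $1$ and let $\mathbf{x}^*$ be optimal. Every job that moves is scheduled in $\mathbf{x}$ or in $\mathbf{x}^*$, so $D\le2\,\mathrm{OPT}$. ∎

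**Remark.** We measure steps in the variables of (S). If slack variables are added and counted in the norm, the norm of a step grows by a factor of at most $1+\Delta$. Theorem 2 then holds with $\lfloor g/(1+\Delta)\rfloor$ in place of $g$, provided this is at least $2$. Some dependence on the sizes is unavoidable in that formulation: if all sizes exceed $g$, the empty schedule is a $g$-local optimum.

## 5 A Lower Bound

We first describe the instance and then show that its improving steps are long. Any gain has to pass along a chain of machines, which need jobs of $d$ slightly different sizes. Obtaining the jobs of one size has a fixed cost, however few of them are used. A step must therefore send $\Omega(d)$ units along the whole chain before it gains anything.

### 5.1 The Instance

Let $d\ge1$, $T=6d$, and $P=2^{d+1}-2$. Give each *position* $j\in[P]$ a *rank* $r(j)\in[d]$, so that rank $r$ is used exactly $2^r$ times. Put

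$$K_r=T2^r,\qquad K=2K_d,\qquad M=3(P+1)K^{d+2}.$$

The job sizes are

$$a_r=2M+K^r\quad(r\in[d+1]),\qquad z_j=3M+(j+1)K^{d+2}\quad(j\in[0,P]).$$

The table lists the machines and two schedules $X$ and $X^*$.

| Machine | Copies | Capacity | Jobs in $X$ | Jobs in $X^*$ |
|---|---|---|---|---|
| supplier $r\in[d]$ | $1$ | $K_ra_r$ | $K_r\times a_r$ | $(K_r-1)\times a_{d+1}$ |
| link at $j\in[P]$ | $T$ | $a_{r(j)}+z_j$ | $a_{d+1},\ z_{j-1}$ | $a_{r(j)},\ z_j$ |
| entry | $T$ | $z_0$ | $a_{d+1}$ | $z_0$ |
| converter | $2d$ | $2z_P$ | $2\times z_P$ | $3\times a_{d+1}$ |
| penalty | $1$ | – | $2d\times z_P$ | $d\times a_{d+1}$ |

Both schedules are feasible and use the same jobs: $K_r$ of size $a_r$ for each $r\in[d]$, $T(P+1)$ of size $a_{d+1}$, and $T$ of each size $z_j$. There are $3TP+2T\le24dP$ jobs, and $X^*$ schedules $d$ more of them than $X$.

In each size and capacity, call the coefficient of $M$ the *bulk* and the remainder the *offset*. All offsets are less than $M$. Hence the total bulk on a machine is at most the bulk of its capacity. If the two are equal, the total offset is at most the offset of the capacity.

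### 5.2 Improving Steps Are Long

**Lemma 10.** *Every schedule $X'$ with fewer unscheduled jobs than $X$ differs from $X$, in the job sizes it holds, on more than $dP/8$ links.*

*Proof.* Call supplier $r$ *intact* if its total bulk in $X'$ is $2K_r$, and *broken* otherwise. Let $b$ be the number of broken suppliers. An intact supplier $r$ has total offset at most $K_rK^r<K^{r+1}$. So it holds exactly $K_r$ jobs, all with sizes among $a_1,\dots,a_r$.

Call a link at position $j$ *active* if in $X'$ it holds $z_j$ and some $a_s$ with $s\le r(j)$. An active link holds different sizes in $X$ and $X'$.

*Every position has at least $b+3$ active links.* Fix $j\in[P]$. Give price $3$ to the jobs of sizes $z_j,\dots,z_P$, and price $2$ to all others. The price of a job is at most its bulk.

The unscheduled jobs have total price $6d$ in $X$ and at most $3(2d-1)$ in $X'$. So the total price on the other machines grows by at least $3$. We check where it can grow.

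- On suppliers, converters, and links at positions above $j$, the price in $X$ equals the bulk of the capacity. It cannot grow, and it drops by at least $1$ on each broken supplier.
- An entry machine holds at most one job, of size at most $z_0$. Its price cannot exceed its price $2$ in $X$.
- A link at position $i\le j$ has price $4$ in $X$ and at most $5$ in $X'$. Price $5$ requires two jobs $a_s$ and $z_{j'}$ with $j'\ge j$. Comparing offsets gives $i=j'=j$ and $s\le r(j)$, so the link is an active link at position $j$.

The claim follows.

*Many suppliers are broken.* Fix $r\in[d]$. The active links of rank $r$ use at least $(b+3)2^r$ jobs with sizes among $a_1,\dots,a_r$. There are $\sum_{s\le r}K_s$ such jobs, and each intact supplier $s\le r$ holds $K_s$ of them. Therefore

$$(b+3)\,2^r\le6d\sum_{s\le r,\ s\text{ broken}}2^s. \tag{3}$$

Let $v=(d+1)/(b+1)$, and suppose that $v\ge8$. The intact suppliers form at most $b+1$ runs of consecutive indices. So one run has length at least $(d-b)/(b+1)=v-1$.

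Apply (3) with $r$ the last index of this run. Every broken $s\le r$ satisfies $s\le r-v+1$, so the sum is less than $2^{r-v+2}$. Hence

$$d/v<b+3<24d\cdot2^{-v}.$$

This gives $2^v<24v$, which is false for $v\ge8$. Thus $b+1>(d+1)/8$, and there are at least $P(b+3)>dP/8$ active links. ∎

*Proof of Theorem 3.* Take the least $d$ with $dP\ge8g$. Then $dP=O(g)$ and $d=\Omega(\log g)$. By Lemma 10, every improving step for $X$ has more than $g$ nonzero bricks, and hence norm more than $g$. The schedule $X$ is at least $d$ jobs short of $\mathrm{OPT}$, and $\mathrm{OPT}\le24dP$. Its relative gap is therefore at least $d/(24dP)=\Omega(\log g/g)$. ∎

## 6 Outlook

For the scheduling model of [1], the tuning parameter controls the quality of the returned solution independently of the quantities that govern the Graver basis. Three questions remain.

First, what is the right power of the logarithm? Our upper bound pays one factor for the rounds and one for the buckets in Lemma 8. It pays two for the depths, once in (A3) and once in the number of checkpoints, and one more for releasing jobs. The lower bound mirrors only the buckets.

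Second, the instance of Section 5 has many different capacities, and its sizes are as large as $2^{\Theta(\log^2g)}$. Can the factor $\log g$ be avoided on identical machines, or for sizes polynomial in $g$?

Third, our proof uses that a smaller job can always replace a larger one. Which other $N$-fold models have an optimality gap that tends to zero with $g$, independently of the number of linking constraints?
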